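# Deciding Separation Logic with Bit Operations and Free Lists: The Alignment Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Su, Wu and Sighireanu decided satisfiability and entailment for SLAH, a separation logic with one built-in heap-list predicate. They asked whether bit operations inside inductive definitions, and free lists, can be handled as well. We study both extensions in one logic. Its heap-list predicates are user-defined by right-linear rules with bit-arithmetic guards, and free lists are threaded through the chunks.

Our main result locates a decidability threshold. Consider the definitions in which the size of a chunk is at most λ times the largest power of two dividing its offset in the memory pool. Satisfiability is decidable for this class if and only if λ ≤ 1. The natural alignment of buddy allocators therefore lies exactly on the threshold. For λ ≤ 1 we also decide entailment with quantifier-free consequents, whose predicates need no alignment at all. For unaligned heap lists over a fixed signature of Presburger conditions on header words, we show that adding unordered or address-ordered free lists preserves the complexity of SLAH: satisfiability is NP-complete, and entailment with quantifier-free consequents is coNP-complete.

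## 1 Introduction

*Context.* Automated verification in separation logic [1] relies on decision procedures for symbolic heaps [2]. When addresses can only be tested for equality, entailment is decidable for large classes of user-defined predicates whose models have bounded treewidth [3,4].

Memory allocators compute with addresses. They divide a region into chunks and reach the next chunk by adding a stored size to the current address. This structure is called a *heap list*. Decidable logics with pointer arithmetic began with array separation logic [5] and its extensions by inductive predicates [6,7]. Su, Wu and Sighireanu [8] then introduced SLAH, whose predicate hls(x,y;v) describes a heap list with chunk sizes between 2 and v. They showed that satisfiability is NP-complete and that entailment with a quantifier-free consequent is coNP-complete. Their key step is a Presburger *summary* of hls, that is, a formula describing the arguments for which the predicate has a model.

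*Motivation.* The conclusion of [8] names two features of allocators that SLAH lacks, and each raises a different difficulty.

The first is *bit operations inside inductive definitions*. In a buddy allocator [9], every size is a power of two and every chunk is aligned to its size. The legal sizes then depend on the address, so a summary cannot be obtained by adding up sizes. It is the transitive closure of a relation recognised by a finite automaton, and such closures are undecidable in general.

The second is *free lists*. A free list visits the free chunks in an order that may be unrelated to their addresses. Together, the two orders can form arbitrarily large grids, so the treewidth of the models is unbounded.

Allocators and similar low-level programs have been treated by static analysis [10,11,12] and by machine-checked proof, for example [13]. In particular, Fang and Sighireanu [11] overlay a heap list and a free list in an abstract domain, and our formulas borrow their two-level shape. Overlaid lists without address arithmetic are studied in [14]. We know of no earlier complete procedure for heap lists with either of the two features.

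*Contribution.* We define a logic SLBF with both features. Heap-list predicates are given by mutually recursive, right-linear rules that pass their parameters unchanged. A rule may constrain the address, the header word and the parameters by any formula of Büchi arithmetic, which includes addition, order and the bitwise operations. Write low(n) for the largest power of two dividing n, and b for the base address of the pool.

1. **The threshold (Theorem 1).** Consider the definitions in which a chunk at x > b has size at most f(low(x−b)). Satisfiability is decidable if limsup f(a)/a ≤ 1. If liminf f(a)/a > 1, it is undecidable, already for a single atom over one fixed definition.
2. **Entailment (Theorem 2).** Suppose the predicates of the antecedent are on the decidable side. Then entailment of a disjunction of quantifier-free formulas is decidable, whatever predicates these formulas use. Free lists may filter their nodes by any formula and may be sorted by any term. The weakest pure condition under which the entailment holds is computable.
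3. **Free lists for SLAH (Theorem 3).** For unaligned heap lists, we give a fragment that contains SLAH and has status bits, regular patterns of chunks, symbolic upper bounds on sizes, and unordered or address-ordered free lists. Over any fixed signature, satisfiability is NP-complete and entailment with quantifier-free consequents is coNP-complete.

The central observation is that an aligned chunk is an edge definable in monadic second-order logic (MSO) on the binary tree of addresses, and that this remains true when guards do arithmetic on parameters. Deciding reachability by an interpretation in a tree is classical, as in Caucal's work on prefix-recognisable graphs [15]. For free lists we start from the familiar idea of cutting lists at named locations [2,16], and apply it to the two orders at once.

*Organization.* Section 2 gives an example and outlines the proofs. Section 3 defines SLBF. Sections 4 and 5 treat satisfiability and entailment. Two technical lemmas are proved in the appendix.

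## 2 Motivating example and overview

Consider a binary buddy allocator whose pool starts at b. A header word w holds the size of its chunk, and its lowest bit is set when the chunk is free. For a chunk at x, let s = w − (w & 1) be its size and o = x − b its offset. Put

$$
\begin{aligned}
\mathit{legal} &\triangleq b\le x \wedge 2\le s\wedge s\,\&\,(s-1)=0 \wedge o\,\&\,(s-1)=0,\\
\mathit{freeLeft} &\triangleq w\,\&\,1=1\wedge o\,\&\,s=0,\\
\mathit{freeRight} &\triangleq w\,\&\,1=1\wedge s=\mathrm{low}(o).
\end{aligned}
$$

The allocator keeps all chunks legal and never leaves two buddies free. Two predicates express this, where B′ records that the previous chunk was a free left buddy. Both hold of the empty list, and their recursive rules are as follows.

| Predicate | Guard on the first chunk | Predicate for the rest |
|---|---|---|
| B | legal ∧ freeLeft | B′ |
| B | legal ∧ ¬freeLeft | B |
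| B′ | legal ∧ ¬freeRight ∧ freeLeft | B′ |
| B′ | legal ∧ ¬freeRight ∧ ¬freeLeft | B |

With one free list for each of k sizes, the invariant is $0<b : B(b,e;b)\bowtie\Lambda$, where

$$\Lambda\triangleq \mathsf{fls}(f_1,0)[s=2]*\cdots*\mathsf{fls}(f_k,0)[s=2^k].$$

The connective ⋈ says that the lists on its right partition the free chunks on its left.

When a right buddy at address c, of size d, is released, the allocator reads a header at b + ((c−b) xor d) = c − d. This read is justified by the entailment

$$b<c\wedge d=\mathrm{low}(c-b) : B(b,c;b)\bowtie\Lambda\ \models\ B(b,c-d;b)*B(c-d,c;b)\bowtie\Lambda .$$

Arbitrarily many chunks may lie between c − d and c. The entailment holds because a legal chunk that straddled c − d would extend beyond c.

Our procedure names the finitely many chunks that an entailment can single out. It colours every other free chunk by the last named chunk before it on its free list. What remains is a finite-state condition on each stretch of unnamed chunks, and we compute an arithmetic summary of that condition.

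Summaries exist because a chunk of size at most low(o) cannot jump over an offset that is better aligned than o. A slightly larger chunk can. It can then preserve the position of the lowest 1-bit of the address while a carry moves the highest one, and these two positions suffice to simulate a counter machine.

## 3 SLBF, a separation logic fragment with bit operations and free lists

Variables range over ℕ, and low(0) = 0. *Büchi arithmetic* (BA) is the first-order theory of (ℕ, +, low). We encode a tuple of numbers as a word of bit vectors, least significant bits first, with any amount of zero padding. By the Büchi–Bruyère theorem [17], a relation is BA-definable iff its encodings form a regular language. Both translations are effective, so BA is decidable.

*Terms* are built from variables and constants using +, truncated subtraction, low, the bitwise operations and shifts by constants. All of these are BA-definable.

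A *stack* s assigns numbers to variables. A *heap* h is a finite partial map from ℕ to ℕ × ℕ, so that a cell holds a *word* and a *link*. A *header format* consists of a term sz(w) with unbounded range and a BA formula free(w), both in the single variable w. A cell is *free* if its word satisfies free. All formulas of a problem instance use the same format. The *plain* format has sz(w) = w and free(w) = false.

A *chain from a to e* is a sequence $(x_1,w_1),\dots,(x_n,w_n)$ with n ≥ 0 such that

$$x_1=a,\qquad \mathrm{sz}(w_i)\ge2,\qquad x_{i+1}=x_i+\mathrm{sz}(w_i),\qquad x_{n+1}=e.$$

**Definition 1 (Systems).** A *system* is a finite set of predicates with a common parameter tuple $\vec p$, defined by finitely many rules of the forms

$$
\begin{aligned}
P(x,y;\vec p)&\Leftarrow x=y:\mathsf{emp},\\
P(x,y;\vec p)&\Leftarrow \exists w,z\cdot z=x+\mathrm{sz}(w)\wedge\theta(x,w,\vec p):\ x\mapsto(w,\_)*\mathsf{blk}(x+1,z)*Q(z,y;\vec p),
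\end{aligned}
$$

where the *guard* θ is a BA formula.

We read a system as a nondeterministic automaton on chains. Its states are the predicates. A rule of the first form makes P final. A rule of the second form is a transition from P to Q, enabled by the pairs (x,w) that satisfy θ. For given parameter values, a chain *induces* the relation consisting of all pairs (P,Q) joined by a run on that chain.

**Definition 2 (Alignment).** Let f map powers of two to nonnegative reals. A system with first parameter b is *f-bounded* if each of its guards implies

$$x=b\ \vee\ \big(x>b\wedge \mathrm{sz}(w)\le f(\mathrm{low}(x-b))\big).$$

It is *aligned* if it is f-bounded for f(a) = a + K, for some K ∈ ℕ.

Being aligned is expressed by a BA sentence. It is therefore decidable, and a suitable K can be computed. The system of Section 2 is aligned with K = 0.

**Definition 3 (SLBF syntax).**

$$
\begin{aligned}
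\Sigma&::=\mathsf{emp}\mid t\mapsto(t,t)\mid t\mapsto(t,\_)\mid\mathsf{blk}(t,t)\mid P(t,t;\vec t)[\eta]\mid\Sigma*\Sigma&&\text{layouts}\\
\Lambda&::=\mathsf{emp}\mid t\leadsto t\mid\mathsf{fls}(t,t)[\eta,\kappa]\mid\Lambda*\Lambda&&\text{lists}\\
\varphi&::=\exists\vec z\cdot\Pi:\Sigma\bowtie\Lambda&&\text{formulas}
\end{aligned}
$$

Here t is a term and Π is a BA formula. The *filter* η(x,w) is a BA formula and the *key* κ(x,w) is a term. Both may mention stack variables besides the placeholders x and w. We omit the filter true, the key 0, and ⋈ emp. A formula is *quantifier-free* if $\vec z$ is empty; quantifiers inside BA formulas are always allowed.

The unit emp is not counted as an atom. The *range* of $t\mapsto\cdots$ is [t, t+1). The range of a block or predicate atom with first arguments t, t′ is [t, t′). Below, terms stand for their values under s.

**Definition 4 (SLBF semantics).** An atom may have a *path* in (s,h), which is a sequence of addresses. The atom *holds* if its path exists and its condition is met.

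- $\mathsf{blk}(t,t')$ has the empty path. The condition is t < t′.
- $t\mapsto(t_1,t_2)$ has the path (t) if t ∈ dom h. The condition is that this cell has word t₁ and, unless t₂ is \_, link t₂.
- $P(t,t';\vec t)[\eta]$ has as its path the addresses of a chain from t to t′ whose words are those stored in h. The condition is that this chain is accepted from P with parameters $\vec t$, and that all its elements satisfy η.
- $t\leadsto t'$ has the path (t) if t is a free cell. The condition is that its link is t′.
- $\mathsf{fls}(t,t')[\eta,\kappa]$ has the path $a_1,\dots,a_n$, n ≥ 0, if these are free cells different from t′, where $a_1=t$, $a_{i+1}$ is the link of $a_i$, and $a_{n+1}=t'$. The condition is that all cells of the path satisfy η and that their keys are nondecreasing.

The *headers* of $\chi\equiv\Pi:\Sigma\bowtie\Lambda$ are the cells on the paths of its layout atoms. We write $s,h\Vdash\chi$ if

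- Π and all atoms hold,
- the ranges of the layout atoms are pairwise disjoint, and
- the paths of the list atoms partition the free headers.

We write $s,h\models\chi$ if, in addition, dom h is the union of the ranges. Existential quantifiers have their usual meaning.

Paths are unique and have no repetitions. Consequently ⊩ is preserved, with the same paths, when the heap is extended.

SLAH is recovered over the plain format. The predicate hls is given by one final state with the guard true, and the bound v becomes the filter w ≤ v.

## 4 Satisfiability problem of SLBF

**Theorem 1.** *Let f map powers of two to nonnegative reals.*

1. *If limsup f(a)/a ≤ 1, then every f-bounded system is aligned, and satisfiability is decidable for SLBF formulas whose predicates belong to f-bounded systems.*
2. *If liminf f(a)/a > 1, then there is an f-bounded system over the plain format, with a predicate P, such that it is undecidable, given n ∈ ℕ, whether P(n,y;0) is satisfiable.*

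For f(a) = λa, this gives decidability exactly when λ ≤ 1.

Section 4.1 computes summaries of aligned predicates, and Section 4.2 proves the first assertion of part 1. Decidability for whole formulas is then the case of Theorem 2 with no consequent. Section 4.3 proves part 2.

### 4.1 Summaries of aligned predicates

**Lemma 1 (Summary).** *For a predicate P of an aligned system, one can compute a BA formula that holds of $(a,e,\vec p)$ iff some chain from a to e is accepted from P with parameters $\vec p$.*

*Proof.* The empty chain is accepted iff P is final, and it requires a = e. In a nonempty accepted chain all addresses are at least b, so we pass to offsets. For predicates Q and Q′, put

$$R_{Q,Q'}(x,z,\vec p)\triangleq\exists w\cdot \mathrm{sz}(w)\ge2\wedge z=x+\mathrm{sz}(w)\wedge\bigvee_\theta\theta(x+b,w,\vec p),$$

where θ ranges over the guards of the transitions from Q to Q′. This formula implies

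$$x<z\quad\text{and}\quad\big(x=0\ \vee\ z\le x+\mathrm{low}(x)+K\big).\tag{1}$$

Draw an edge from (Q,x) to (Q′,z) when $R_{Q,Q'}$ holds. It suffices to define in BA the following property of $(a,e,\vec p)$, and then to substitute a − b and e − b for a and e:

$$(P,a)\text{ reaches }(Q,e)\text{ for some final }Q.\tag{2}$$

From now on, a and e are included in $\vec p$.

*The tree.* Let $u=u_0\cdots u_n$ be an encoding of $\vec p$ whose last letter is zero. Let T(u) be the complete binary tree of height n in which every node of height j is labelled $u_j$. Number its leaves 0, …, 2ⁿ − 1 from left to right. Since e < 2ⁿ and edges increase offsets, all offsets on a path witnessing (2) are leaves.

Bit j of a leaf y is 1 iff its ancestor of height j is a right child. If we mark the ancestor of height j, the branch of y thus spells an encoding of $(y,2^j,\vec p)$. MSO can describe the run of a word automaton along a branch, which gives the following fact.

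(∗) For every BA formula $U(y,d,\vec p)$, one can compute an MSO formula, independent of u, that holds in T(u) of a leaf y and its ancestor of height j iff $U(y,2^j,\vec p)$ holds.

*The edges are MSO-definable.* By (1), an edge between leaves x and z falls into one of two cases.

- **x = 0 or z < x + low(x).** Then x is the leftmost leaf below some ancestor v of z. For any such v, of height j, we have x = z − (z & (d−1)) with d = 2ʲ. So we state that z has an ancestor v whose leftmost leaf is x, and that z and v satisfy the translation by (∗) of
$$R_{Q,Q'}\big(z-(z\,\&\,(d-1)),\,z,\,\vec p\big).$$
- **x > 0 and z = x + low(x) + k, with 0 ≤ k ≤ K.** Let v be the highest node whose leftmost leaf is x. Its rightmost leaf is x + low(x) − 1. So we state that x > 0, that z is the (k+1)-th leaf after the rightmost leaf of v, and that x satisfies the translation by (∗) of
$$R_{Q,Q'}\big(x,\,x+\mathrm{low}(x)+k,\,\vec p\big).$$

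Each of these K + 2 MSO formulas implies $R_{Q,Q'}(x,z,\vec p)$, and their disjunction is equivalent to it. The leaves a and e are definable by (∗). Reachability is expressible with one set variable per predicate. We have therefore computed an MSO sentence that holds in T(u) iff (2) holds.

*Back to words.* Convert this sentence into a deterministic bottom-up tree automaton [18], with transition function δ. All subtrees of T(u) of height j are equal, so they receive the same state $\sigma_j$. The state $\sigma_0$ depends only on $u_0$, and

$$\sigma_{j+1}=\delta(\sigma_j,\sigma_j,u_{j+1}).$$

This is a finite automaton reading u. An arbitrary encoding represents a tuple satisfying (2) iff it is accepted after a zero letter is appended. These encodings form a regular language, so (2) is effectively BA-definable. ∎

### 4.2 Up to the threshold

Suppose limsup f(a)/a ≤ 1, and consider an f-bounded system. Let O be the set of pairs (a,e) with e ≥ 1 such that some guard has a solution with

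$$x>b,\qquad \mathrm{low}(x-b)=a,\qquad \mathrm{sz}(w)=a+e.$$

The system is aligned if e is bounded on O. The set O is BA-definable, so its encodings are recognised by a deterministic automaton with, say, N states.

Suppose e is unbounded. For each e that occurs, take the least a with (a,e) ∈ O. Then a ≤ 2ᴺe. Otherwise, at least N letters (0,0) would lie between the highest 1-bit of e and the only 1-bit of a, and removing a loop there would give a smaller a. Hence

$$f(a)\ \ge\ a+e\ \ge\ (1+2^{-N})\,a.$$

Since f(a) ≥ e, these values of a are unbounded. This contradicts the assumption on f. ∎

### 4.3 Beyond the threshold

Suppose liminf f(a)/a > 1. Choose r ≥ 1 and L > r such that $f(a)\ge(1+2^{-r})a$ for all powers of two $a\ge2^{L-r}$.

We describe a deterministic finite-state program that lays out chunks one after another. Its tests are BA conditions on the current address x, and its chunk sizes are terms in x. Such a program is a system: control states become predicates, and each test is conjoined to the guard of the next chunk. To every guard we add

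$$b=0\ \wedge\ \mathrm{low}(x)\ge2^{L-r}\ \wedge\ 2^r w\le(2^r+1)\,\mathrm{low}(x).$$

This makes the system f-bounded. All chunks used below satisfy this condition and have size at least 2.

*Strides.* Let $a=\mathrm{low}(x)\ge2^L$. A *stride* lays out one chunk of size $a+a/2^r$, followed by r chunks whose size is low of their own address. Since x + a is a multiple of 2a, the addresses reached are

$$x+a+a/2^r,\quad x+a+a/2^{r-1},\quad\dots,\quad x+2a.$$

A stride therefore adds 2·low(x) to x and leaves low(x) unchanged.

*Two registers.* Represent (u,v) ∈ ℕ² by the address

$$\langle u,v\rangle=2^l+2^c,\qquad\text{where } l=L+u,\quad c=l+1+v.$$

The test u = 0 is $\mathrm{low}(x)=2^L$, and the test v = 0 is x = 3·low(x). To *settle* means to perform one or more strides, stopping as soon as x − low(x) is a power of two. We use three operations.

- **up**, for v > 0, lays out a chunk of size low(x). It reaches $2^{l+1}+2^c=\langle u+1,v-1\rangle$.
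- **grow** settles. The number x − low(x) starts at $2^c$ and increases in steps of $2^{l+1}$, which divides $2^c$. The operation ends at $2^l+2^{c+1}=\langle u,v+1\rangle$.
- **down**, for u > 0, lays out a chunk of size low(x)/2 and settles. After that chunk, x − low(x) equals $2^c+2^l$, and it increases in steps of $2^l$. The operation ends at $2^{l-1}+2^{c+1}=\langle u-1,v+2\rangle$.

*Multiplication.* Let p ≥ 2q and let q divide u. From ⟨u,0⟩, repeat "q times down, then p − 2q times grow" until the first register is 0. This reaches ⟨0, pu/q⟩. Then repeat up until the second register is 0, which reaches ⟨pu/q, 0⟩. By counting these last steps modulo 15, the control learns whether 3 and 5 divide the new value.

*Simulation.* Fix a two-counter machine whose halting problem on inputs (m,0) is undecidable [19]. Following Minsky's prime-power coding, represent the counter values (m₁,m₂) by any ⟨u,0⟩ with $u=2^k3^{m_1}5^{m_2}$. The two increments multiply u by 3 and by 5. The two decrements multiply it by 8/3 and by 16/5. The zero tests ask whether 3 or 5 fails to divide u.

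The initial state P performs the loop of up operations. When the machine halts, the program lays out one more chunk, of size low(x), and enters its only final state. A chain starting at ⟨0,3ᵐ⟩ is thus accepted for some end address iff the machine halts on (m,0). Any accepted chain gives a model by filling in the chunk bodies. Hence P(⟨0,3ᵐ⟩,y;0) is satisfiable iff the machine halts. ∎

**Remark 1.** If f(a) = 2a, a stride can be a single chunk. Satisfiability is therefore undecidable even when all sizes are powers of two and every chunk is aligned to half its size.

## 5 Entailment problem of SLBF

The *entailment problem* asks whether $\varphi\models\psi_1\vee\dots\vee\psi_m$, where m ≥ 0 and the $\psi_j$ are quantifier-free. The case m = 0 is unsatisfiability. Call a stack s *bad* if, together with some heap, it satisfies φ and none of the $\psi_j$.

**Theorem 2.** *Suppose the predicates of φ belong to aligned systems. Then one can compute a BA formula defining the bad stacks. In particular, entailment is decidable. The systems used by the $\psi_j$, and all filters and keys, are arbitrary.*

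The negation of this formula is the weakest pure condition that makes the entailment valid.

The second theorem concerns unaligned heap lists. A *sequential-fit signature* consists of

- a Presburger-definable header format,
- finitely many parameterless systems whose guards are Presburger formulas in w alone, and
- finitely many Presburger formulas δ(w), including true.

A *sequential-fit formula* uses these systems, linear terms and a quantifier-free linear Π. Its filters have the form δ(w) or δ(w) ∧ sz(w) ≤ t, where t is a term over stack variables. Its keys are 0 or x. Numbers are written in binary. Such formulas can, for instance, forbid adjacent free chunks, require sizes to be multiples of 8, and distribute the free chunks over segregated lists.

**Theorem 3.** *Over every fixed sequential-fit signature, satisfiability of sequential-fit formulas is NP-complete, and entailment between them, with quantifier-free consequents, is coNP-complete.*

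Section 5.1 gives a reduction that is valid for all SLBF formulas. Sections 5.2 and 5.3 derive the two theorems from it. We assume that φ is quantifier-free, since its bound variables can be renamed apart, made free, and projected away at the end.

### 5.1 Decomposition into skeletons

Let $\mathrm{Same}_j$ state that the ranges of φ and of $\psi_j$ have the same union. Two finite unions of intervals [t,t′) are equal iff they agree on the membership of every endpoint. So $\mathrm{Same}_j$ is a polynomial-size Boolean combination of comparisons of terms.

A pair (s,g) is a *counterexample* if $s,g\Vdash\varphi$ and there is no j with both $s,g\Vdash\psi_j$ and $s\models\mathrm{Same}_j$. It is *bare* if dom g is the set of headers of φ.

**Lemma 2.** *A stack is bad iff it has a counterexample, iff it has a bare counterexample.*

*Proof.* A heap witnessing badness is a counterexample. Restricting a counterexample to the headers of φ gives a bare one, because the paths of φ survive and ⊩ is preserved under extension.

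Now let (s,g) be bare. Choose a word w* that differs from the words of all points-to atoms and whose size exceeds the end of every range. This is possible because sz is unbounded. Extend g to a heap h on the union of the ranges of φ, storing (w*,0) in each new cell. Then $s,h\models\varphi$.

A layout atom that holds in h has no new cell on its path. So $s,h\models\psi_j$ would imply both $s,g\Vdash\psi_j$ and $\mathrm{Same}_j$, which is excluded. ∎

Let T consist of the following terms:

- the two endpoints of every block, predicate and list atom of the instance;
- the address and the link, if given, of every points-to atom;
- t + sz(t₁), for every atom $t\mapsto(t_1,\cdot)$ of φ.

Let N be |T| plus three times the number of atoms in the consequents.

A skeleton describes a bare counterexample by at most N named headers, called *nodes*. Node i has fresh variables $x_i,w_i,z_i,\ell_i$. The first two are its address and its word. The unnamed chunks that follow it in memory form its *gap*, which occupies the interval

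$$Z_i=[x_i+\mathrm{sz}(w_i),\,z_i).$$

The unnamed chunks that follow it on its free list have *colour* i, and $\ell_i$ is the address reached after them. Unnamed chunks that are not free have colour ⊥.

**Definition 5 (Skeleton).** A *skeleton* consists of

- a set I = {1,…,n} of nodes, with 0 ≤ n ≤ N, and a subset F of free nodes;
- an equivalence ≈ on the *marks*, namely the terms of T, the variables $x_i,z_i$ for i ∈ I, and $\ell_i$ for i ∈ F, under which the $x_i$ are pairwise inequivalent;
- for each node i, a set $C_i\subseteq F\cup\{\bot\}$ of colours;
- for each node i and predicate atom α of the instance, a binary relation $\mu_{i,\alpha}$ on the predicates of the system of α.

A node *has followers* if it belongs to some $C_i$.

The *route* of a predicate atom from t to t′ is computed as follows. Start at the mark t. As long as the current mark is not equivalent to t′, it must be equivalent to $x_i$ for an unvisited node i; visit i and continue from $z_i$. The route of an fls atom is computed in the same way, with i ∈ F, continuing from $\ell_i$.

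The route of $t\mapsto\cdots$ or $t\leadsto t'$ is the single node i with $x_i\approx t$, and in the second case i must lie in F. A block atom has the empty route. If a required node is missing, the atom has no route.

A skeleton is *admissible* if

- all atoms of φ have routes, those of its layout atoms partition I, and those of its list atoms partition F;
- every node i with $C_i\neq\emptyset$ is on the route of a predicate atom α(i) of φ;
- every node c with followers is on the route of an fls atom β(c) of φ.

We attach three kinds of conditions to an admissible skeleton.

*The frame.* The formula Frame states that marks are equal iff they are equivalent, that free($w_i$) holds iff i ∈ F, and that the intervals $Z_i$ are pairwise disjoint and contain no mark.

*The abstraction of a formula.* For $\chi\in\{\varphi,\psi_1,\dots,\psi_m\}$, the formula Abs(χ) is false if some atom of χ has no route. Otherwise it states the following.

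- **(A1)** The pure part holds, the ranges are disjoint, and t < t′ for each $\mathsf{blk}(t,t')$.
- **(A2)** If $t\mapsto(t_1,t_2)$ has route i, then $w_i=t_1$. Unless t₂ is \_, node i also has no followers and $\ell_i=t_2$. If $t\leadsto t'$ has route i, then i has no followers and $\ell_i=t'$.
- **(A3)** For each predicate atom α, the nodes on its route have size at least 2. Moreover, there is a run from its predicate to a final one that takes, for each node i of the route in turn, a transition enabled by $(x_i,w_i)$ followed by a pair of $\mu_{i,\alpha}$.
- **(A4)** The nodes on each route satisfy the filter of the atom, and keys are nondecreasing along the route of each fls atom.
- **(A5)** The sets of items covered by the list atoms partition the set of items covered by the layout atoms.

Here an *item* is a node of F or a pair (i,c) with $c\in C_i\setminus\{\bot\}$. Every atom covers the free nodes on its route. A predicate atom also covers (i,c) when i is on its route, and an fls atom covers (i,c) when c is on its route.

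*The gaps.* For $c\in C_i$, let $\mathrm{ok}_{i,c}(x,w)$ state that (x,w) satisfies the filter of α(i) and enables some transition of its system. If c ≠ ⊥, it also states that

- (x,w) satisfies the filter of β(c);
- $\kappa(x_c,w_c)\le\kappa(x,w)$, where κ is the key of β(c);
- $\kappa(x,w)\le\kappa(x_{c'},w_{c'})$, if a node c′ follows c on the route of β(c).

The condition $\mathrm{Gap}_i$ states that there is a coloured chain from $x_i+\mathrm{sz}(w_i)$ to $z_i$ with three properties.

- **(G1)** Its set of colours is exactly $C_i$, and an element has colour ⊥ iff it is not free.
- **(G2)** It induces $\mu_{i,\alpha}$ for every predicate atom α, under the parameters of α.
- **(G3)** Each element of colour c satisfies $\mathrm{ok}_{i,c}$.

The following lemma is proved in Appendix A.

**Lemma 3 (Decomposition).** *A stack is bad iff, for some admissible skeleton, it extends to a solution of*

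$$\mathrm{Frame}\wedge\mathrm{Abs}(\varphi)\wedge\bigwedge_{j}\neg\big(\mathrm{Abs}(\psi_j)\wedge\mathrm{Same}_j\big)\wedge\bigwedge_{i\in I}\mathrm{Gap}_i.\tag{3}$$

There are finitely many skeletons, and every conjunct of (3) other than $\mathrm{Gap}_i$ is a BA formula. If $C_i=\emptyset$, then $\mathrm{Gap}_i$ only says that $z_i=x_i+\mathrm{sz}(w_i)$ and that all $\mu_{i,\alpha}$ are identities. It remains to express the nonempty gaps.

### 5.2 Aligned antecedents

*Proof of Theorem 2.* Let $C_i\ne\emptyset$. We build a system that accepts exactly the chains admitting a colouring with (G1)–(G3).

A state records the colours seen so far and, for every predicate atom, the relation induced so far. Initially there are no colours and the relations are identities. A transition chooses a colour $c\in C_i$ and a truth value for every guard of every predicate atom, and updates the state accordingly. Its guard checks these truth values, checks that free(w) holds iff c ≠ ⊥, and checks $\mathrm{ok}_{i,c}$. The final state is given by $C_i$ and the $\mu_{i,\alpha}$.

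The parameters are the variables of (3), preceded by a parameter b that every guard equates with the base argument of α(i). Every guard implies some guard of α(i), by the definition of $\mathrm{ok}_{i,c}$. The new system is therefore aligned, and Lemma 1 turns $\mathrm{Gap}_i$ into a BA formula.

Now quantify the skeleton variables in (3) existentially, and take the disjunction over all admissible skeletons. By Lemma 3, the result defines the bad stacks. ∎

### 5.3 Sequential-fit formulas

The summary of hls in [8] is linear because long lists can be rebuilt from small chunks. The next lemma, proved in Appendix B, extends this fact to coloured chains under finite-state constraints.

**Lemma 4 (Small chunks).** *For every sequential-fit signature there is a constant B with the following property. If Frame and $\mathrm{Gap}_i$ hold, then $\mathrm{Gap}_i$ has a witness that either has at most B chunks or has only chunks of size at most B.*

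*Proof of Theorem 3.* The lower bounds hold already for the linear pure parts. We show that the existence of a bad stack is in NP.

Guess an admissible skeleton, which has polynomial size. Guess also the truth values of all guards at the words $w_i$, and conjoin the constraints that assert them. The existence of the runs in (A3) can then be evaluated in polynomial time.

The formulas of the signature are fixed, so we may take them to be quantifier-free with congruences. Each application of sz can be replaced by a fresh variable together with its defining formula. Thus the part of (3) outside the gaps becomes an existential Presburger formula of polynomial size.

Consider a nonempty gap. Under Frame, $\mathrm{Gap}_i$ is the disjunction of the two cases of Lemma 4. The first case is written directly, with variables for at most B chunks.

For the second case, define the *class* of a word as the list of its truth values under all guards, all formulas δ, and free. A *letter* is a pair of a class and a size in [2,B] that is realised by some word. There are constantly many letters.

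The relations induced by a chain depend only on its sequence of classes and on the system, and not otherwise on the atom. So (G2) defines one of constantly many regular languages of letters. By Parikh's theorem [20], a fixed Presburger formula describes the letter counts of each of these languages. Split the count of each letter into one count per colour, and require that

- the colours with a positive count are exactly those of $C_i$;
- a letter has a positive count in colour c only if its class is compatible with (G1) and it satisfies $\mathrm{ok}_{i,c}$;
- the sizes add up to $z_i-x_i-\mathrm{sz}(w_i)$.

The address occurs in $\mathrm{ok}_{i,c}$ only in comparisons with $x_c$ and $x_{c'}$. These marks lie outside $Z_i$, so the comparisons can be evaluated at the left end of $Z_i$. We obtain polynomially many linear constraints. Any solution gives a witness: take a sequence of letters with the prescribed counts, and distribute the colours among the occurrences of each letter.

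Hence (3) is equivalent to a polynomial-size existential Presburger formula, and satisfiability of such formulas is in NP [21]. ∎

**Remark 2.** An unaligned antecedent cannot be combined with arbitrary consequents. Apply the subset construction, over the truth assignments to the guards, to the system of Section 4.3. This gives a predicate $\bar P$ that accepts exactly the chains rejected by P. Then $\mathsf{hls}(n,y)\models\bar P(n,y;0)$ holds iff P(n,y;0) is unsatisfiable, which is undecidable.

## 6 Conclusion

We have given decision procedures for the two extensions proposed in [8]. Right-linear definitions may use arbitrary bit-arithmetic guards as long as chunks are naturally aligned up to an additive constant, while any multiplicative slack makes satisfiability undecidable. Free lists can be added to aligned heap lists, and they can be added to SLAH without changing its complexity.

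The procedures have not been implemented, and we have not determined the complexity of the problem in Theorem 2. The logic also has no counters for chunks. Exposing the number k of chunks in the summary 2k ≤ y − x ≤ kv yields prequadratic Diophantine constraints. These were recently shown to be NEXPTIME-complete [22], so such counters cannot be added within NP.

## A Proof of Lemma 3

Fix a skeleton and values of all variables that satisfy Frame. A heap g *realises* them if

- its cells are the nodes $x_i$, with words $w_i$, together with, for each i, the elements of a coloured chain from $x_i+\mathrm{sz}(w_i)$ to $z_i$ that satisfies (G1) and (G2); and
- following links from $x_i$ visits exactly the cells of colour i, once each, and then reaches $\ell_i$.

By Frame, all these cells have distinct addresses, and no gap cell is the value of a mark. Write $s,g\Vdash_0\chi$ for the weakening of $s,g\Vdash\chi$ in which filters and the order of keys are checked only on the subsequence of nodes of each path.

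**Claim.** *In a realisation, Abs(χ) holds iff $s,g\Vdash_0\chi$.*

*Proof.* A mark lies in dom g iff it is equivalent to some $x_i$. From a node i of size at least 2, following sizes leads through gap i to the mark $z_i$. From a free node i, following links leads through the cells of colour i to the mark $\ell_i$. Neither walk meets the end term of an atom at a gap cell.

It follows that a predicate atom has a path iff it has a route whose nodes have size at least 2. The path is the route with each node followed by its gap. By (G2), this chain is accepted iff the run in (A3) exists. Likewise, an fls atom has a path iff it has a route, and the path is the route with each node followed by the cells of its colour.

If node i has followers, its link is a gap cell and so differs from every term of T. Otherwise its link is $\ell_i$. Hence (A2) expresses the conditions of the atoms ↦ and ⇝.

Identify an item (i,c) with the set of cells of colour c in gap i, and a free node with its own cell. By (G1), the items partition the free cells into nonempty sets. The free cells on the path of an atom are exactly those of the items it covers. Thus (A5) is the partition requirement of Definition 4. The remaining requirements of ⊩₀ are (A1) and (A4). ∎

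*"If" direction.* Take a solution of (3), and witnesses for all the conditions $\mathrm{Gap}_i$. Build a realisation g by linking the cells of each colour c ≠ ⊥ in nondecreasing order of the key of β(c). Cells of colour ⊥ get the link 0.

By the claim, $s,g\Vdash_0\varphi$. By (G3), every gap cell satisfies the filters of the atoms of φ on whose paths it lies. By (G3) and the chosen order, keys are nondecreasing along the whole path of each fls atom of φ. Hence $s,g\Vdash\varphi$.

If $s,g\Vdash\psi_j$, then $s,g\Vdash_0\psi_j$. So Abs($\psi_j$) holds, and $\mathrm{Same}_j$ fails by (3). Thus (s,g) is a counterexample, and s is bad by Lemma 2.

*"Only if" direction.* By Lemma 2, take a bare counterexample (s,g). The *extent* of a header at x with word w is [x, x+sz(w)) if it belongs to a predicate atom of φ, and {x} if it belongs to a points-to atom. Extents are pairwise disjoint. Take as nodes

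1. every header whose extent contains the value of a term of T;
2. for every atom of a consequent whose path exists, one cell of that path violating its filter, if there is one, and two consecutive cells with decreasing keys, if there are any.

There are at most N nodes. The first cell of every nonempty path of an atom of φ is a node. Let $x_i,w_i$ be the address and the word of node i, and let F be the set of free nodes.

Let gap i be the maximal run of unnamed headers following node i on its layout path in φ. Let $z_i$ be the address at which this run ends, or $x_i+\mathrm{sz}(w_i)$ if the run is empty. Every unnamed header lies in exactly one gap.

Every unnamed free header lies on the path of exactly one fls atom of φ. Colour it by the last node before it on that path, and colour the other unnamed headers ⊥. Let $\ell_i$ be the link of the last cell of colour i, or the link of node i if there is no such cell. Read ≈, $C_i$ and $\mu_{i,\alpha}$ off these data. Since $s,g\Vdash\varphi$, the resulting skeleton is admissible.

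We check Frame. Each $Z_i$ is the union of the extents of the headers in gap i. These intervals are therefore disjoint, and they contain neither a node nor the value of a term of T. Each $z_i$ is the address of a node or the value of a term of T. For a points-to atom this holds because T contains t + sz(t₁). Likewise, for i ∈ F, the value $\ell_i$ is the address of a node or the value of the end term of a list atom. So no mark lies in any $Z_i$, and Frame holds.

The gaps satisfy (G1) and (G2) by construction, so g is a realisation. They satisfy (G3) because all atoms of φ hold. The claim gives Abs(φ).

Finally, by the second group of nodes, $s,g\Vdash_0\psi_j$ implies $s,g\Vdash\psi_j$. Since (s,g) is a counterexample, the claim shows that $\mathrm{Abs}(\psi_j)\wedge\mathrm{Same}_j$ fails for every j. Thus (3) holds. ∎

## B Proof of Lemma 4

We consider only words of size at least 2, with classes as in Section 5.3. Let M be the finite monoid of tuples of binary relations, with one component for each system of the signature. The tuple induced by a chain is the image of its sequence of classes under a morphism into M.

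Under Frame, the address comparisons in $\mathrm{ok}_{i,c}$ have the same truth value throughout $Z_i$. All its other conditions either depend only on the class or bound the size from above. Hence $\mathrm{ok}_{i,c}$ stays true when a chunk is moved within $Z_i$ and its word is replaced by one of the same class and no greater size.

Take a witness of $\mathrm{Gap}_i$ with at least |M| chunks. Two of its prefixes of length at most |M| have the same image in M. The nonempty factor ρ between them can be repeated without changing the image of the chain.

Let ρ′ be obtained from ρ by replacing each word with one of least size in its class, keeping the colours. Let D be the total size of ρ′. Then D ≥ 2, and D is bounded by a constant of the signature.

Now replace every word of the witness by one of least size among the words that have the same class and the same size modulo D. Again keep the colours. There are finitely many classes, values of D and residues, so the new sizes are bounded by a constant of the signature.

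The total size has decreased by kD for some k ≥ 0. Insert k copies of ρ′ directly after the factor that came from ρ, and recompute the addresses. The new chain fills $Z_i$ exactly, has the same set of colours, and has the same image in M. Each of its chunks has the class and the colour of an original chunk and is no larger, so (G3) still holds.

It suffices to take B at least |M| and at least the constant size bounds above. ∎
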